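# Near-Minimax Polling of Public Opinions from Bounds on Their Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned sampling, proposed by Huang, Li and Chen, uses pairwise opinion similarities to reduce the cost of an unbiased poll. Its known guarantees compare it with naive sampling and with other partitions. In this paper, we compare it with all polls, including adaptive, nonlinear and biased ones. Opinions are binary, the given similarities are trusted only as lower bounds, and a poll is judged by its worst mean squared error over the opinion distributions that satisfy these bounds.

For $n$ people and any budget $r\ge\log_2 n$, we construct in polynomial time unbiased non-adaptive polls that match the best poll with $r$ interviews. Partitioned sampling does so with $O(r\log n)$ interviews, even when similarities are missing. An anchored variant needs $O(r\log r)$ interviews when the bounds are the similarities of some opinion distribution. Both logarithms are necessary for these methods. When the bounds come from the voter model with innate opinions, the anchored variant needs only $O(r)$ interviews, on every weighted directed network. This follows from a structural theorem: the disagreement metric of every such voter model has random low-diameter partitions with no logarithmic loss.

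## 1 Introduction

Interviews are the main expense of an opinion poll, and much of what they reveal is redundant, because people who interact tend to agree. Huang, Li and Chen (2017) turned this observation into a method. They split the population into groups of similar people and interview one random member of each group. They proved that the expected variance depends only on pairwise *opinion similarities*, and they computed these similarities for the Voter model with Innate Opinions (VIO). In their experiments, the method remained effective when similarities were perturbed or deleted.

This leaves open how much of the value of the similarities the method captures. A pollster could also correlate the samples in different groups, choose each respondent after hearing earlier answers, fit a model, or accept some bias. To decide whether these options are worthwhile, one needs a lower bound that covers all of them.

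In this paper, we prove such a bound. We treat the given similarities as lower bounds on how often people agree, and formulate the *Minimax Polling* (MP) problem, which allows every procedure that makes $r$ interviews (Section 2).

We solve the MP problem approximately in two steps, for $r\ge\log_2 n$ (Section 3). First, we assign a radius to each person, and use the radii to build a simple partition and a variant that we call *anchored sampling*. Second, we use the same radii to build an opinion distribution on which every poll has large error. The two bounds differ by at most a logarithmic factor.

Next, we remove the logarithm for anchored sampling when the similarities come from a VIO model (Section 4). The main tool is an inequality for random walks: if two people nearly always agree, their walkers are likely to meet before either walker's distribution spreads out. It requires no reversibility and no assumption on degrees or rates.

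Finally, we give an instance on which every partitioned or anchored poll loses a logarithmic factor (Section 5).

The contributions are thus: (a) a minimax guarantee for partitioned sampling against all polls, with a tight logarithmic factor; (b) a constant-factor minimax poll for VIO similarities on every network; and (c) a decomposition theorem for the disagreement metrics of voter models. Our constants are absolute but large, and we have not optimized them.

**Related Work.** The lower bound of Godambe and Joshi (1965) concerns unbiased estimators and independent units. Mukerjee and Sengupta (1989) allow a known correlated model, but restrict to linear unbiased estimators. Minimax results are known under a bound on the population variance (Bickel and Lehmann 1981) and, for unbiased estimators, under separate bounds on each unit (Aronow and Lopatto 2026). In experimental design, Kallus (2018) shows that pair matching is minimax for Lipschitz outcome models. We know of no earlier guarantee against all polls under arbitrary pairwise similarity bounds.

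Our polls are assembled from known parts. Anchored sampling is a difference estimator (Cassel, Särndal and Wretman 1976) with unequal-probability draws (Hansen and Hurwitz 1943). It is close to clustering-based sensitivity sampling (Axiotis et al. 2024). The radii and the greedy scan adapt the method of Mettu and Plaxton (2003). Our lower bound uses the independent-bump method of Bakhvalov (1959), with random bumps of many sizes fitted to the given similarities.

General metrics have random low-diameter partitions with a logarithmic loss (Bartal 1996), and planar metrics have them with a constant loss (Klein, Plotkin and Rao 1993). The closest analogue of our structural theorem is the clustering of undirected graphs by effective resistance (Alev et al. 2018; see also Peng et al. 2026). Our meeting inequality uses the path-switching idea of Karlin and McGregor (1959). It resembles the total variation bounds for non-negatively curved chains of Münch and Salez (2023).

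## 2 Formulating the MP Problem

Let $V$ be a set of $n\ge4$ people with opinions $f:V\to\{0,1\}$. The target is $\bar f=\frac1n\sum_u f(u)$. An *opinion model* $M$ is any distribution of $f$. Its *disagreement metric* is
$$d_M(u,v)=\Pr_M[f(u)\ne f(v)]=1-\sigma_{uv},$$
where $\sigma_{uv}$ is the opinion similarity. Throughout, distinct points of a metric may be at distance zero.

A *poll with $r$ interviews* queries at most $r$ values of $f$ and outputs a real number $\hat f$. It may use randomness, and each query may depend on earlier answers. The subscript $S$ denotes the randomness of the poll. The poll is *unbiased* if $\mathbb E_S\hat f=\bar f$ for every fixed $f$. Its mean squared error under $M$ is then the expected sample variance $\mathbb E_M[\mathrm{Var}_S(\hat f)]$.

The input is a bound $w(u,v)\in[0,1]$ on the disagreement of each pair. A missing similarity is entered as $w(u,v)=1$. The consistent models are
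$$\mathcal M(w)=\{M: d_M(u,v)\le w(u,v)\text{ for all }u,v\}.$$
Every $d_M$ satisfies the triangle inequality, so replacing $w$ by its shortest-path closure does not change $\mathcal M(w)$. We therefore assume that $w$ is a metric.

**Definition 1** (Minimax Polling). Given $w$ and a budget $r$, the MP problem asks for a poll whose worst error over $\mathcal M(w)$ is at most
$$\mathrm{OPT}(w,r)=\inf_{\hat f}\ \sup_{M\in\mathcal M(w)}\mathbb E_{M,S}\big[(\hat f-\bar f)^2\big],$$
where the infimum is over all polls with $r$ interviews. A solution is measured by the number of interviews it uses.

A *simple partition* $\mathcal P=\{V_1,\dots,V_k\}$ defines an unbiased poll: draw one uniform member of each group independently, and weight the answer by $|V_i|/n$. Theorem 1 of Huang, Li and Chen (2017) states that its expected sample variance is
$$\frac1{2n^2}\sum_{i=1}^k\ \sum_{u,v\in V_i}d_M(u,v),\tag{1}$$
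where the inner sum is over ordered pairs.

## 3 Solving the MP Problem

We use simple partitions and one variant, in which each group is represented by a fixed member and the remaining interviews estimate the error of this representation.

**Definition 2.** An *anchored poll* consists of a set $C\subseteq V$ of anchors, a map $c:V\to C$, a positive probability vector $q$ on $V$, and a number $s$ of draws. It interviews the anchors and $s$ independent people $x_1,\dots,x_s\sim q$, and outputs
$$\hat f=\frac1n\sum_{u\in V}f(c(u))+\frac1{ns}\sum_{i=1}^s\frac{f(x_i)-f(c(x_i))}{q(x_i)}.$$

Such a poll is unbiased and non-adaptive, and we charge it $|C|+s$ interviews. Our main result is the following.

**Theorem 1.** *Let $r\ge\log_2n$. In each case below, one can construct from $w$ and $r$, in polynomial time, a poll whose expected sample variance is at most $\mathrm{OPT}(w,r)$ under every model in $\mathcal M(w)$.*

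*(a) For arbitrary $w$: a simple partition with $O(r\log n)$ groups.*

*(b) If $w=d_M$ for some opinion model $M$: an anchored poll with $O(r\log r)$ interviews.*

*(c) If $w=d_M$ for a VIO model $M$: an anchored poll with $O(r)$ interviews.*

*(d) If the pairs with a given bound form a planar graph: an anchored poll with $O(r)$ interviews.*

*All implied constants are absolute.*

The relation $w(u,v)=0$ divides $V$ into classes. If there are fewer than $40r$ classes, the theorem is immediate. Use the classes as groups, or take one anchor per class with one uniform draw; the variance is zero. From now on we assume at least $40r$ classes.

Let $0=t_1(u)\le\dots\le t_n(u)$ be the sorted distances from $u$. For $0<\theta\le n^2$, define
$$\Delta_u=\min\Big\{1,\ \min_{1\le k\le n}\max\big(t_k(u),\theta/k^2\big)\Big\},\qquad m_u=\sqrt{\theta/\Delta_u},\qquad R=\sum_{u\in V}\frac1{m_u}.$$
Intuitively, $u$ belongs in a group of size $m_u$ and radius $\Delta_u$. Such a group contributes about $m_u^2\Delta_u=\theta$ to the variance of the estimated total, and about $R$ groups are needed.

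> **Algorithm 1** Anchor Selection
>
> **Require:** Metric $w$, budget $r$.
> 1. Start from $\theta=n^2$, and divide $\theta$ by $4$ until $R\ge40r$.
> 2. Set $C=\emptyset$, and scan the people in non-decreasing order of $\Delta_u$.
> 3. If some anchor is within distance $2\Delta_u$ of the current person $u$, let $c(u)$ be such an anchor. Otherwise add $u$ to $C$ and set $c(u)=u$.
> 4. **Output:** $\theta$, $C$, $c$, and $q(u)=1/(m_uR)$.

**Lemma 1.** *Algorithm 1 runs in polynomial time and ends with $40r\le R\le80r$ and $|C|\le\sqrt2R$. Under every model in $\mathcal M(w)$:*

*(i) the anchored poll with $s$ draws has expected sample variance at most $2\theta R^2/(sn^2)$;*

*(ii) for each $\lambda\ge1$, an efficiently computable simple partition, depending only on $w,r,\lambda$ and having at most $\lambda R+\sqrt2R(\log_2n+2)$ groups, has expected sample variance at most $8\theta R/(\lambda n^2)$.*

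The lower bound depends on how cheaply the population can be cut into small pieces.

**Definition 3.** For $\beta\ge1$, a metric $w$ is *$\beta$-separable* if, for every $D>0$, there is a random partition whose blocks have diameter at most $D$ and which separates each pair $u,v$ with probability at most $\beta w(u,v)/D$.

**Lemma 2.** *Let $r\ge\log_2n$, and let $\theta,R$ come from Algorithm 1. Suppose that $w$ is $\beta$-separable, or that $w=d_M$ for some model $M$ and $\beta=1+\ln R$. Then there is a model in $\mathcal M(w)$ under which every poll with $r$ interviews has mean squared error at least*
$$\frac{\theta r}{20\beta n^2}.$$

*Proof (Sketch).* Sort people into levels by radius. Cut each level at random into small blocks, and merge the blocks into bundles of size about $m_u$. Each bundle independently holds opinion $1$ with probability about $\Delta_u/\beta$. A close pair is rarely split, so the bounds $w$ are respected. Many bundles receive no interview, and each of them leaves variance about $\theta/\beta$ in the total. The full proof is in Appendix A.2. ∎

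Lemmas 1 and 2 identify $\theta r/n^2$ as the minimax error, up to a factor $O(\beta)$ in the error and a constant factor in the budget.

### 3.1 Dealing with Nearly Exact Similarities and Fixed Opinions

Theorem 1 does not claim optimality against a pollster who knows the model exactly. Such a pollster can do far better: if opinions switch at a uniformly random point of a list, binary search finds $\bar f$ exactly. However, a small relative uncertainty in the similarities already suffices for our guarantee.

**Corollary 1.** *Let $0<\varepsilon\le1$. Parts (b) and (c) of Theorem 1 remain true when $\mathcal M(w)$ is replaced, also in the definition of $\mathrm{OPT}$, by the models $M'$ with $(1-\varepsilon)w\le d_{M'}\le w$. The numbers of interviews become $O(\varepsilon^{-1}r\log r)$ and $O(\varepsilon^{-1}r)$.*

There is also a version with no opinion model at all. It applies, for example, to error guarantees stated in terms of the number of friendships whose two ends disagree. It is an existence result, and we do not claim an efficient construction.

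**Corollary 2.** *Let $B(f)=y_0+\sum_{u,v}y_{uv}\mathbf 1[f(u)\ne f(v)]$ have non-negative coefficients. Suppose some poll with $r\ge\log_2n$ interviews satisfies $\mathbb E_S(\hat f-\bar f)^2\le B(f)$ for every $f$. Then some random mixture of anchored polls, each with $O(r\log r)$ interviews, satisfies $\mathrm{Var}_S(\hat f)\le B(f)$ for every $f$.*

## 4 Opinion Evolution Model

In the VIO model, people are the nodes of a weighted directed graph. They have independent Bernoulli innate opinions, whose means may differ, and they initially express these opinions. Person $v$ updates at rate $\lambda_v>0$. With probability $p_v>0$ she returns to her innate opinion, and otherwise she copies an out-neighbor chosen in proportion to edge weight. Our results hold at any fixed time and in the steady state.

Tracing opinions backward in time gives coalescing random walks on $V\cup V'$, where the absorbing copy $v'$ stores the innate opinion of $v$ (Huang, Li and Chen 2017, Section 4). We analyze a more general discrete process.

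**Definition 4.** A *layered copying process* has finite layers $\Omega_0=V,\Omega_1,\dots,\Omega_T$. For $t<T$, every $x\in\Omega_t$ independently chooses a parent in $\Omega_{t+1}$ with distribution $P_t(x,\cdot)$. For $x,y\in\Omega_t$, let $d_t(x,y)$ be the probability that their ancestors in $\Omega_T$ differ.

Each $d_t$ is a metric, and every VIO disagreement metric is a limit of metrics $d_0$ (Appendix A.3). A *walker* is a Markov chain with transition matrices $P_t$. Let $p_t^u$ be the distribution at time $t$ of a walker from $u$, and put
$$Z_t^u(x)=\sum_zp_t^u(z)\,d_t(x,z),\qquad N_t^u=\sum_xp_t^u(x)\,Z_t^u(x).$$
Thus $N_t^u$ is the expected distance between two independent walkers from $u$. We call it the *spread* of $u$.

**Lemma 3.** *Let $h_t$ be the probability that independent walkers from $u$ and $v$ do not meet at any of the times $0,\dots,t$. For every $t<T$,*
$$h_t\,N_{t+1}^u\le6\,d_0(u,v).$$

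This suggests a way to partition the population. Follow each person's walker until her spread is of order $D$, and use the time and position reached as her label. People with the same typical label are within distance $O(D)$. By Lemma 3, the walkers of a close pair have merged except with probability $O(d_0(u,v)/D)$. The remaining difficulty is that people reach the required spread at different times. A second use of Lemma 3 shows that these times can be coupled.

**Theorem 2.** *The metric $d_0$ of every layered copying process is $1376$-separable. So is the disagreement metric of every VIO model.*

## 5 Tightness of the Logarithmic Factor

For general opinion models, the logarithms in Theorem 1(a) and (b) cannot be removed by choosing better groups, anchors or sampling probabilities.

**Theorem 3.** *Let $\ell\ge24$ be a multiple of $4$, and let $V=\{0,1\}^\ell$ and $r=n^{1/4}$. Let $M$ choose a uniform coordinate $i$ and set $f(u)=u_i$, and let $w=d_M$. Then $\mathrm{OPT}(w,r)\le16/(r\ell)$. Under $M$, every simple partition or anchored poll with at most $k\le\sqrt n/2$ interviews has expected sample variance at least $1/(512k)$. Hence these polls need $\Omega(r\log n)=\Omega(r\log r)$ interviews to match $\mathrm{OPT}(w,r)$.*

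The lower bound extends to random mixtures by averaging. It extends to partitions with several samples per group because these are dominated by simple ones (Huang, Li and Chen 2017, Theorem 2). The better poll is a randomized orthogonal array (cf. Owen 1992).

Theorem 2 shows that voter dynamics cannot create this obstruction. We leave open whether the same holds for ferromagnetic Ising models.

# Appendix

Sections A.1 and A.2 prove the upper and lower bounds of Section 3. Section A.3 proves the decomposition theorem. Section A.4 combines these results, and Section A.5 treats the tight instance.

## A Mathematical Proofs

Write $B(u,\delta)=\{v:w(u,v)\le\delta\}$. We use four properties of the radii.

- **(R1)** $|\Delta_u-\Delta_v|\le w(u,v)$, because each $t_k$ is $1$-Lipschitz.
- **(R2)** $1\le m_u\le n$, because $\theta/n^2\le\Delta_u\le\theta$.
- **(R3)** If $0\le\delta<\Delta_u$, then $|B(u,\delta)|\le m_u$. Indeed, $k=|B(u,\delta)|$ has $t_k(u)<\Delta_u$, which forces $\theta/k^2\ge\Delta_u$.
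- **(R4)** If $\Delta_u<1$, then $|B(u,\Delta_u)|\ge m_u$. Indeed, the minimizing $k$ has $t_k(u)\le\Delta_u$ and $k\ge m_u$.

For $\gamma\in[0,1)$, define the *levels*
$$U_j=\{u:\lfloor\log_4(1/\Delta_u)+\gamma\rfloor=j\},\qquad\delta_j=4^{\gamma-j-1},\qquad b_j=\sqrt{\theta/\delta_j}.$$
For $u\in U_j$ we have $\delta_j<\Delta_u\le4\delta_j$ and $b_j/2\le m_u<b_j$. Consequently,
$$R/2\le\sum_j|U_j|/b_j\le R.\tag{2}$$
By (R2), the number $J$ of nonempty levels is at most $\log_2n+2$.

### A.1 Proof of Lemma 1

At $\theta=n^2$ we have $R=1$. Dividing $\theta$ by $4$ multiplies each $\Delta_u$ by a factor in $[1/4,1]$, and hence $R$ by a factor in $[1,2]$. Once $\theta$ is at most the smallest positive value of $w$, each $m_u$ is the size of the class of $u$. Then $R$ is the number of classes, which is at least $40r$. So step 1 stops after polynomially many iterations, with $40r\le R\le80r$.

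We next count the anchors, assuming there are at least two. Distinct anchors $c,c'$ satisfy $w(c,c')>2\max(\Delta_c,\Delta_{c'})$. So every anchor has $\Delta_c<1$, and the balls $B(c,\Delta_c)$ are disjoint.

Every $v\in B(c,\Delta_c)$ has $\Delta_v\ge\Delta_c/2$. Otherwise $v$ was scanned before $c$ and $w(c,c(v))\le\Delta_c+2\Delta_v<2\Delta_c$, so $c$ would not have become an anchor. By (R4), each ball therefore contributes at least $m_c/(\sqrt2m_c)$ to $R$. Thus $|C|\le\sqrt2R$.

(i) Bounding the variance of each draw by its second moment gives
$$\mathbb E_M[\mathrm{Var}_S(\hat f)]\le\frac1{sn^2}\sum_u\frac{w(u,c(u))}{q(u)}\le\frac{2R}{sn^2}\sum_u\Delta_um_u=\frac{2\theta R^2}{sn^2}.$$

(ii) Take $\gamma=0$. A *cell* $W$ consists of the people with a given anchor and a given level $j$. There are at most $|C|J$ cells, and $W$ has diameter at most $16\delta_j$. Split $W$ into at most $\lambda|W|/b_j+1$ groups, each of size at most $\lceil b_j/\lambda\rceil$. By (2), the total number of groups is at most $\lambda R+|C|J$.

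Each person in $W$ has at most $b_j/\lambda$ other members in her group. So $W$ contributes at most
$$|W|\cdot\frac{b_j}\lambda\cdot16\delta_j=\frac{16\theta|W|}{\lambda b_j}$$
to the double sum in (1). Summing over cells and applying (2) proves the bound. ∎

### A.2 Proof of Lemma 2

**Blocks.** Draw $\gamma$ uniformly from $[0,1)$. Given $\gamma$, we draw a partition of each nonempty level $U_j$ such that:

1. each pair $u,v\in U_j$ is separated with probability at most $\beta w(u,v)/\delta_j$;
2. the block of each $u\in U_j$ has expected size at most $2b_j$.

If $w$ is $\beta$-separable, take $D=\delta_j$ in Definition 3 and restrict the partition to $U_j$. Property 2 follows from (R3).

If $w=d_M$, we use bit sampling (Indyk and Motwani 1998). Draw $k=\lceil(\ln R)/\delta_j\rceil$ independent opinion vectors from $M$, and put two people of $U_j$ in the same block when they agree in all of them. Since $\delta_j<1$, we have $k\le\beta/\delta_j$, and a union bound gives property 1. A person outside $B(u,\delta_j)$ shares the block of $u$ with probability at most $e^{-k\delta_j}\le1/R$. By (R3) and (2), the expected block size is at most $b_j+|U_j|/R\le2b_j$.

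**Bundles.** Call a block of $U_j$ *small* if its size is at most $4b_j$. By Markov's inequality, small blocks contain at least $|U_j|/2$ people in expectation. Merge the small blocks one at a time, closing a *full bundle* whenever its size reaches $b_j$. Full bundles have sizes in $[b_j,5b_j)$, and fewer than $b_j$ people from small blocks are left over. The leftover set and each large block are also bundles, but are not called full.

Let $K$ be the number of full bundles. By (2) and $J\le3r$,
$$\mathbb EK\ge\mathbb E\sum_{j:\,U_j\ne\emptyset}\frac{|U_j|/2-b_j}{5b_j}\ge\frac R{20}-\frac{3r}5\ge\frac{7r}5.$$

**The model.** Each bundle at level $j$ independently receives a bit, equal to $1$ with probability $\pi_j=\delta_j/(6\beta)$. All its members hold that opinion.

To check that this model lies in $\mathcal M(w)$, fix $u,v$ with $\Delta_u\le\Delta_v$. Given that both lie in level $j$, they disagree with probability at most
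$$2\pi_j\cdot\beta w(u,v)/\delta_j=w(u,v)/3.$$
They lie in different levels with probability at most
$$\min\{1,\log_4(\Delta_v/\Delta_u)\}\le2(1-\Delta_u/\Delta_v),$$
and then they disagree with probability at most $2\Delta_v/(6\beta)$. By (R1), this case contributes at most $2w(u,v)/3$. The total is at most $w(u,v)$.

**The error.** Condition on the levels, the bundles and the randomness of the poll. Each interview reveals the bit of one bundle, and each query is determined by bits already revealed. Given all answers, the unrevealed bits are therefore independent and have their original distributions.

At least $K-r$ full bundles are unrevealed. Each adds at least
$$b_j^2\pi_j(1-\pi_j)\ge\frac{5\theta}{36\beta}\ge\frac\theta{8\beta}$$
to the conditional variance of $n\bar f$. Conditional mean squared error is at least conditional variance, so
$$n^2\,\mathbb E(\hat f-\bar f)^2\ge\frac\theta{8\beta}(\mathbb EK-r)\ge\frac{\theta r}{20\beta}.\qquad∎$$

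### A.3 Proof of Theorem 2

Distinct nodes choose their parents independently. Hence
$$\sum_{x',y'}P_t(x,x')P_t(y,y')\,d_{t+1}(x',y')=d_t(x,y)+\mathbf 1[x=y]\,S_t(x),\tag{3}$$
where the case $x=y$ defines $S_t(x)\ge0$. In particular, $P_t$ maps $1$-Lipschitz functions on $(\Omega_{t+1},d_{t+1})$ to $1$-Lipschitz functions on $(\Omega_t,d_t)$.

Fix $u,v\in V$ and write $d=d_0(u,v)$. The functions $d_t(x,\cdot)$ and $Z_t^u$ are $1$-Lipschitz, so
$$|Z_t^u(x)-Z_t^v(x)|\le d,\qquad|N_t^u-N_t^v|\le2d.\tag{4}$$
Equation (3) also gives
$$N_0^u=0,\qquad N_{t+1}^u-N_t^u=\sum_xp_t^u(x)^2S_t(x)=:e_t^u\ge0.\tag{5}$$
Together with the triangle inequality, it gives, for every $x\in\Omega_t$,
$$d\le\sum_{y,z}p_t^u(y)p_t^v(z)d_t(y,z)\le Z_t^u(x)+Z_t^v(x).\tag{6}$$

*Proof of Lemma 3.* Let $Q_t(x,y)$ be the probability that the two walkers are at $(x,y)$ at time $t$ and have not met strictly before $t$. We obtain $Q_{t+1}$ by setting the diagonal of $Q_t$ to zero and applying $P_t$ in both coordinates. The total mass of $Q_{t+1}$ is $h_t$, and (3) gives $\sum_{x,y}Q_t(x,y)d_t(x,y)=d$.

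We claim that $Q=Q_t$ and $p=p_t^u$ satisfy
$$Q(x,y)p(z)\le Q(z,y)p(x)+Q(x,z)p(y)\quad\text{for all }x,y,z.\tag{7}$$
At $t=0$ the left side vanishes unless $z=x=u$, and then it equals the first term on the right.

Setting the diagonal of $Q$ to zero preserves (7). If $x=y$, the left side becomes zero. If $z\in\{x,y\}$, the left side is one of the terms on the right. If $x,y,z$ are distinct, no term changes. Applying $P_t$ in all three variables also preserves (7), so the claim follows by induction.

By the triangle inequality,
$$d_t(x,z)\le d_t(x,y)+\min\{d_t(z,y),d_t(x,z)\}.$$
Multiply by $Q(x,y)p(z)$ and apply (7) to the second term:
$$Q(x,y)p(z)d_t(x,z)\le Q(x,y)p(z)d_t(x,y)+Q(z,y)p(x)d_t(z,y)+Q(x,z)p(y)d_t(x,z).$$
Each term on the right sums to $d$, so $\sum_{x,y}Q_t(x,y)Z_t^u(x)\le3d$. The triangle inequality also gives $N_t^u\le2Z_t^u(x)$ for every $x$. Using both facts at time $t+1$ proves the lemma. ∎

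We now construct the partition. If $D\ge1$, a single block suffices. Otherwise let $\eta=D/8$.

**Step 1: choosing a time.** Put $N_{T+1}^u=\infty$, and for $0\le t\le T$ define
$$\tau_t^u=\frac1\eta\,\mathrm{length}\big([N_t^u,N_{t+1}^u]\cap[\eta,2\eta]\big).$$
By (5), $\tau^u$ is a probability vector. Let $t_0$ and $t_1$ be the first and last indices in its support. Then $N_{t_0+1}^u>\eta$ and $N_{t_1}^u<2\eta$. Moreover,
$$h_{t_0}\le6d/\eta.\tag{8}$$
This follows from Lemma 3 if $t_0<T$, and from $h_T=d$ if $t_0=T$.

Let $X,Y$ be walkers from $u,v$ that move independently until they meet, and together afterward. Let $E$ be the event that they have not met by time $t_0$. For $t\ge t_0$,
$$(p_t^u(x)-p_t^v(x))^+\le\Pr[E,\ X_t=x].\tag{9}$$

**Step 2: comparing the times.** We show that
$$\sum_t(\tau_t^u-\tau_t^v)^+\le36\,d/\eta.\tag{10}$$
By (4), each of the indices $t_0,t_1$ contributes at most $4d/\eta$. This proves (10) unless there are indices strictly between them.

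For $t_0<t<t_1$ we have $\eta\tau_t^u=e_t^u$. The corresponding intervals for $v$ have disjoint interiors and lie in $[\eta-2d,2\eta+2d]$. So the non-negative differences $e_t^v-\eta\tau_t^v$ sum to at most $4d$ over these indices. It remains to prove that $\sum_{t_0<t<t_1}(e_t^u-e_t^v)^+\le24d$.

By (5), (9) and the inequality $a^2-b^2\le2a(a-b)^+$ for $a,b\ge0$, this sum is at most $2A$, where
$$A=\sum_{t_0<t<t_1}\ \sum_x\Pr[E,\ X_t=x]\,p_t^u(x)S_t(x).$$
Let $X'$ be a walker from $u$ independent of $(X,Y)$. Since $E$ is determined by time $t_0$, equation (3) shows that the inner sum equals
$$\mathbb E\big[\mathbf 1_E\big(d_{t+1}(X_{t+1},X'_{t+1})-d_t(X_t,X'_t)\big)\big].$$
The sum over $t$ telescopes, and averaging over $X'$ gives
$$A=\mathbb E\big[\mathbf 1_E\big(Z_{t_1}^u(X_{t_1})-Z_{t_0+1}^u(X_{t_0+1})\big)\big].$$

The function $\psi=P_{t_0+1}\cdots P_{t_1-1}Z_{t_1}^u$ is $1$-Lipschitz, and its mean under $p_{t_0+1}^u$ is $N_{t_1}^u$. Hence $\psi(x)\le N_{t_1}^u+Z_{t_0+1}^u(x)$ for every $x$. By the Markov property and (8),
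$$A\le h_{t_0}N_{t_1}^u\le12d.$$
This proves (10).

**Step 3: weighting the labels.** A *label* is a pair $(t,x)$ with $x\in\Omega_t$. Define
$$\nu_u(t,x)=\tau_t^u\,p_t^u(x)\Big(1-\frac{Z_t^u(x)}{4\eta}\Big)^+.$$
Since $N_t^u<2\eta$ on the support of $\tau^u$, the total mass of $\nu_u$ is at least $1/2$. If $\nu_u$ and $\nu_v$ are positive on a common label, then (6) gives $d<8\eta=D$.

Apply the identity $abc-a'b'c'=(a-a')b'c'+a(b-b')c'+ab(c-c')$ to the three factors of $\nu_u$ and $\nu_v$. The first term is bounded by (10), the second by (8) and (9), and the third by (4). Thus
$$\sum_{t,x}(\nu_u(t,x)-\nu_v(t,x))^+\le\Big(36+6+\frac14\Big)\frac d\eta.$$
Exchanging $u$ and $v$ and adding gives $\|\nu_u-\nu_v\|_1\le86\,d/\eta$.

**Step 4: rounding.** We use the correlated rounding of Kleinberg and Tardos (2002). In each round, draw a uniform label and an independent uniform threshold in $[0,1]$. All unassigned people whose weight on that label exceeds the threshold form a new block. Almost surely everyone is assigned, and by Step 3 each block has diameter at most $D$.

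Considering the first round that assigns $u$ or $v$, we find
$$\Pr[u,v\text{ are separated}]=\frac{\|\nu_u-\nu_v\|_1}{\sum_{t,x}\max\{\nu_u(t,x),\nu_v(t,x)\}}\le\frac{172\,d}\eta=\frac{1376\,d}D.$$

**Step 5: passing to the VIO model.** Separability with a fixed $\beta$ is preserved by pointwise limits of metrics on $V$. Indeed, $V$ has finitely many partitions, so for each $D$ a subsequence of the partition distributions converges, and both requirements pass to the limit.

Let $L$ be the generator of the backward walk on $V\cup V'$, and fix a time $\zeta$. For large $k$, form a layered process from:

- $k$ steps with matrix $I+(\zeta/k)L$;
- one step sending both $v$ and $v'$ to $v'$;
- one step sending $v'$ into $\{0,1\}$ according to the distribution of its innate opinion.

In the first $k$ steps, the transition matrix of two walkers, restricted to pairs of distinct states, is the restriction of
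$$I+(\zeta/k)(L\otimes I+I\otimes L)+O(k^{-2}).$$
Its $k$-th power converges to the transition matrix of two independent continuous-time walkers killed on meeting. By the coalescing-walk representation, $d_0$ therefore converges to the VIO disagreement metric at time $\zeta$. Letting $\zeta\to\infty$ gives the steady state. ∎

### A.4 Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* Suppose Lemma 2 applies with parameter $\beta$. Take $s=\lceil256000\beta r\rceil$ and $\lambda=12800\beta$ in Lemma 1. Since $R\le80r$, both variance bounds are at most
$$\frac{\theta r}{20\beta n^2}\le\mathrm{OPT}(w,r).$$
The anchored poll uses $O(\beta r)$ interviews, and the partition has $O(r(\beta+\log n))$ groups. It remains to supply $\beta$.

(a) Every $n$-point metric is $O(\log n)$-separable (Bartal 1996). Points at distance zero are identified first.

(b) Lemma 2 applies with $\beta=1+\ln R=O(\log r)$.

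(c) Theorem 2 gives $\beta=1376$.

(d) The shortest-path metric of a connected planar graph is $O(1)$-separable (Klein, Plotkin and Rao 1993). Here $w$ is the shortest-path distance truncated at $1$. For $D<1$, partition each component separately; pairs with $w=1$ impose no separation constraint. For $D\ge1$, use a single block. ∎

*Proof of Corollary 1.* Let $w=d_M$. For any $M'\in\mathcal M(w)$, the mixture $(1-\varepsilon)M+\varepsilon M'$ lies in the smaller class. The error of a poll under this mixture is at least $\varepsilon$ times its error under $M'$. The new minimax error is thus at least $\varepsilon\,\mathrm{OPT}(w,r)$. Multiply $s$ by $\lceil1/\varepsilon\rceil$. ∎

*Proof of Corollary 2.* For every model $M$, the hypothesis and the non-negativity of the coefficients give $\mathrm{OPT}(d_M,r)\le\mathbb E_MB(f)$. By Theorem 1(b), some anchored poll with $O(r\log r)$ interviews satisfies $\mathbb E_M[\mathrm{Var}_S(\hat f)-B(f)]\le0$. By (R2), it has $q\ge n^{-2}$.

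The anchored polls with this budget and $q\ge n^{-2}$ form a compact set, on which the variance for each of the finitely many $f$ is continuous. The minimax theorem gives a mixture whose average variance is at most $B(f)$ for every $f$. All its components are unbiased, so this average is the variance of the mixture. ∎

### A.5 Proof of Theorem 3

Here $w$ is Hamming distance divided by $\ell$. A ball of radius $1/32$ has at most $2^{H(1/32)\ell}\le2^{0.201\ell}$ points, where $H$ is the binary entropy.

**A good poll.** Identify $V$ with $\mathbb F_2^\ell$. Draw a uniform $(\ell/4)\times\ell$ binary matrix $G$, conditioned on $Gy\ne0$ for all $y$ with $0<|y|\le\ell/32$. By a union bound, this condition holds with probability at least $1-2^{-0.049\ell}\ge1/2$. So under the conditioning, $\Pr[Gy=0]\le2/r$ for every $y\ne0$.

Draw a uniform $x\in V$, and average the opinions at the $r$ points $x+G^{\mathsf T}z$, where $z\in\mathbb F_2^{\ell/4}$. Write $f(x)=\sum_y\phi_y(-1)^{x\cdot y}$. The estimate equals $\sum_{y:Gy=0}\phi_y(-1)^{x\cdot y}$, and $\phi_0=\bar f$. Its mean squared error is therefore at most
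$$\frac2r\sum_{|y|>\ell/32}\phi_y^2\le\frac{64}{r\ell}\sum_y|y|\phi_y^2=\frac{16}{r\ell}\sum_{i=1}^\ell\Pr_x[f(x)\ne f(x+e_i)],$$
where $e_i$ is the $i$-th unit vector. Under any model in $\mathcal M(w)$, the last sum has expectation at most $1$. Hence $\mathrm{OPT}(w,r)\le16/(r\ell)$.

**Simple partitions.** Since $k\le\sqrt n/2$, groups of size at least $\sqrt n$ contain at least $n/2$ people. In such a group, at least half of the ordered pairs are at distance greater than $1/32$. By (1) and the Cauchy–Schwarz inequality, the expected sample variance is at least
$$\frac1{2n^2}\cdot\frac1{64}\cdot\frac{(n/2)^2}k=\frac1{512k}.$$

**Anchored polls.** View $V$ as a subset of $\mathbb R^\ell$, with norm $\|z\|^2=\frac1\ell\sum_iz_i^2$. Put $z_u=u-c(u)$ and $z^*=\sum_uz_u$. Under $M$, the expected sample variance is
$$\frac1{sn^2}\sum_u\frac{\|z_u-q(u)z^*\|^2}{q(u)}\ge\frac1{sn^2}\Big(\sum_u\|z_u-q(u)z^*\|\Big)^2.$$

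For each anchor $c$, round the points of the line $c+\mathbb Rz^*$ coordinatewise to $\{0,1\}^\ell$. Each coordinate changes at most once along the line, so this produces at most $\ell+1$ vertices. Over all anchors, at most $k(\ell+1)2^{0.201\ell}\le n/2$ people are within $w$-distance $1/32$ of such a vertex.

Every other person $u$ differs from $c(u)+q(u)z^*$ by at least $1/2$ in more than $\ell/32$ coordinates. So $\|z_u-q(u)z^*\|^2\ge1/128$ for at least $n/2$ people, and the expected sample variance is at least $1/(512s)\ge1/(512k)$.

To match $\mathrm{OPT}(w,r)$, either kind of poll thus needs $k\ge r\ell/8192$ or $k>\sqrt n/2=r^2/2$. Since $\ell=\log_2n=4\log_2r$, both alternatives give $k=\Omega(r\log n)$. ∎
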